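# Fixed Rules over Unknown Properties: Why Extended RDF Needs Strong Negation and Totality

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended RDF (ERDF) adds two negations, total properties and derivation rules to RDF(S). Its rules allow no variables in property position. We ask what one finite ERDF program can say about input graphs whose properties it does not name. Our inputs are *plain* graphs, that is, finite ground RDF graphs without literals or reserved vocabulary. We show that every co-recursively enumerable class of plain graphs that is invariant under renaming is the class on which some fixed program has a stable model. We then show that this completeness is lost in three fragments. Without strong negation, or if only the properties that the program names may be total, such a class is definable exactly when it satisfies a combinatorial condition that we call *pooling*. In these two fragments, testing $m$ properties for asymmetry requires at least $m-5$ predicates. If rule bodies are conjunctions of possibly negated triples, no program can test whether all properties have the same extension. Hence strong negation, totality and general rule bodies cannot be eliminated by any translation that is independent of the input graph.

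## 1. Introduction

In RDF, properties are resources, and many rules of the Semantic Web quantify over them. For example, a violation of asymmetry is reported by the rule

$$R_0:\qquad \text{if } ?p(?x,?y) \text{ and } ?p(?y,?x) \text{ then } c(c,c),$$

where $c(c,c)$ is a fixed alarm triple. Such a rule is written once and then applied to graphs whose properties were unknown to its author.

Analyti, Antoniou, Damásio and Wagner (2008a) introduced Extended RDF (ERDF). It offers weak negation $\sim$, strong negation $\neg$, properties that can be declared total, and rules with first-order bodies under a stable model semantics. However, $R_0$ is not an ERDF rule, because the predicate of an ERDF triple must be a URI. Accordingly, their embedding of the rules of ter Horst (2005) into ERDF assumes that property positions contain only URIs. It also excludes blank nodes from the heads of rules with non-empty bodies.

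If the program may depend on the input graph, we can simply write one copy of $R_0$ for each property. We study the case in which the program is fixed. One might expect that $R_0$ is then out of reach. One might also expect that strong negation and totality are mere conveniences, since in logic programming the former can be renamed away and the latter is a choice rule. Both expectations turn out to be wrong.

All our results concern plain input graphs (Definition 2.1). They are the following:

1. We characterize the input-output relations of fixed ERDF programs, among those that are co-recursively enumerable (co-r.e.) and invariant under renaming. In particular, every class of graphs with these two properties is definable. The program contains a single occurrence of $\neg$.

2. We show that, for ground consequences, both restrictions of the above embedding can be lifted by a program that depends only on the rules. Here the rules are assumed to avoid literals and reserved vocabulary.

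3. We determine exactly which of the classes in item 1 remain definable without strong negation, or without totality for unnamed properties. The answer is the same in both cases. In these fragments, one copy of $R_0$ per property is optimal in the number of predicates, up to an additive constant.

4. We show that first-order rule bodies cannot be replaced by conjunctive ones, even if both negations, totality and arbitrary auxiliary predicates are available.

The lower bounds use no complexity assumptions, and the classes that witness them are first-order definable over the set of triples.

Section 2 fixes the setting. Section 3 presents the completeness result, and Sections 4 and 5 present the lower bounds. Section 6 discusses earlier work and Section 7 concludes. Appendix A lists the semantic conditions of ERDF, and Appendix B contains the proofs.

## 2. ERDF Programs over Plain Graphs

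In this section, we recall the stable model semantics and define what it means for a program to express a relation between graphs.

A term is *reserved* if it belongs to the RDF, RDFS or ERDF vocabulary. We omit namespaces. We write *sp*, *sc*, *dom*, *Total* and *CMP* for `subPropertyOf`, `subClassOf`, `domain`, `TotalProperty` and `ContainerMembershipProperty`. The set of the terms `rdf:_1`, `rdf:_2`, … is denoted by $N$. The sets of terms of a graph $G$ and a program $P$ are $V_G$ and $V_P$. All programs are finite.

**Definition 2.1 (Plain graph).** Fix an infinite decidable set $\mathbf D$ of non-reserved URIs, leaving infinitely many other non-reserved URIs for auxiliary use. A *data triple* is a positive triple $p(x,y)$ with $p,x,y\in\mathbf D$. A *plain graph* is a finite set of data triples. □

**Definition 2.2 (Simple program, visible triple).** A program is *simple* if each rule body is *true* or a conjunction of expressions $t$ and $\sim t$, where $t$ is a positive or strongly negated triple. It is *objective* if it is simple and $\sim$ does not occur in it.

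We denote by $Pred(P)$ the set consisting of *type*, *sp*, *sc*, *dom*, *range* and the URIs in predicate position in $P$. These properties, and the triples of either sign that have them as predicates, are *visible*. All others are *hidden*. □

The Herbrand universe $U$ of $\langle G,P\rangle$ consists of $V_G$, $V_P$ and the reserved terms. By an *interpretation* we mean a coherent Herbrand interpretation, identified with the set of its positive and negative triples. These are the sets that satisfy conditions (C1)–(C7) of Appendix A, and their ordering is inclusion. The truth of a rule body depends only on the visible triples.

The interpretations contained in a given interpretation $M$ are closed under intersection. Thus, for $X\subseteq M$ there is a least interpretation $cl_M(X)$ between $X$ and $M$. This gives the following form of Definition 5.1 of Analyti et al. (2008a).

**Lemma 2.1.** Let $G$ be plain and let $M$ be a Herbrand model of $\langle G,P\rangle$. Put $I_0=cl_M(G)$. Say that a ground rule *fires at stage* $\alpha\ge 1$ if its body holds in every interpretation $J$ with $I_{\alpha-1}\subseteq J\subseteq M$, and put

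$$I_\alpha=cl_M\big(I_{\alpha-1}\cup\{\text{heads of the rules that fire at stage }\alpha\}\big).$$

The stable models of $\langle G,P\rangle$ are exactly the Herbrand models $M$ with $I_\ell=M$ for some finite $\ell$.

We call $I_0\subseteq I_1\subseteq\cdots$ the *chain* of $M$.

**Definition 2.3 (Outputs).** Let $data(M)$ be the set of data triples of $M$. For a plain graph $G$, we put

$$Out_P(G)=\{data(M)\mid M\text{ is a stable model of }\langle G,P\rangle\}.$$

The class *defined* by $P$ is $Sat(P)=\{G\text{ plain}\mid Out_P(G)\neq\emptyset\}$. □

**Definition 2.4 (Specification).** Let $K\subseteq\mathbf D$ be finite. A set of plain graphs, or of pairs of plain graphs, is *$K$-generic* if it is invariant under the permutations of $\mathbf D$ that fix $K$ pointwise. It is *generic* if it is $K$-generic for some $K$.

A *specification* is a $K$-generic set $\Phi$ of pairs $(G,H)$ with $G\subseteq H$ and $V_H\subseteq V_G\cup K$. It is *cumulative* if $(G,H)\in\Phi$ and $G\subseteq G'\subseteq H$ imply $(G',H)\in\Phi$. A program $P$ *realizes* $\Phi$ if $Out_P(G)=\{H\mid (G,H)\in\Phi\}$ for every plain graph $G$. □

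## 3. Expressive Completeness of ERDF

In this section, we show that full ERDF makes up for its lack of property variables.

**Proposition 3.1.** A co-r.e. specification is realized by some ERDF program iff it is cumulative. In particular, every co-r.e. generic class of plain graphs equals $Sat(P)$ for some program $P$.

Simple rules are enough if the admissible outputs are described by a condition on the output alone.

**Proposition 3.2.** Let $\mathcal C$ be a co-r.e. $K$-generic class of plain graphs. There is a simple program $P$ such that, for every plain graph $G$,

$$Out_P(G)=\{H\in\mathcal C\mid G\subseteq H,\ V_H\subseteq V_G\cup K\}.$$

In both constructions, the program guesses a description of $H$ and tests it by first-order constraints. This step is routine. The difficulty is to tie the description to the actual data triples, which the rules cannot mention. We use two devices.

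**Enclosing the data between total properties.** For each pair $e=(x,y)$ of data terms, the program selects two terms $w_e,n_e\in N$ and declares them total. If $p(x,y)\in H$, it derives $sp(w_e,p)$. Otherwise, it derives $sp(p,n_e)$. It then suffices to make $w_e$ true at $e$ and $n_e$ false at $e$.

Domain and range declarations confine $w_e$ to the pair $e$. So a single visible superproperty of all the $w_e$ shows whether each of them is true at its own pair. The triples $sp(w_e,n_{e'})$, for $e\ne e'$, leave $n_e$ as the only one of the $n_{e'}$ that can be false at $e$. Falsity is inherited by subproperties. So a single visible subproperty of all the $n_e$ shows whether each of them is false at its own pair. This last test is the only use of $\neg$.

**Probing the input.** For Proposition 3.1, the program must also verify that a guessed graph $S$ is contained in the input. Let $ok$ be an auxiliary ground triple, and consider the rule

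$$ok\leftarrow\forall ?p\,\forall ?x\,\forall ?y\ \big((\text{“}?p(?x,?y)\in S\text{”}\wedge sp(?p,probe))\supset probe(?x,?y)\big).\tag{1}$$

The triples $sp(p,probe)$ are derived only after $ok$. Rule (1) fires only if its body holds in all interpretations between the current stage and the final model. For each $p$, one of these interpretations adds just $sp(p,probe)$ and its consequences, and there $probe$ has exactly the extension that $p$ has in the input. Thus one predicate inspects all input properties separately.

We now return to rules in the style of ter Horst. Let $R$ be a finite set of rules "if $B$ then $B'$", where $B$ and $B'$ are finite sets of triples with terms from $\mathbf D$ or variables in all three positions. Variables that occur only in $B'$ are existential. Reading triples as atoms of one ternary predicate, let $R(G)$ be the set of data triples that follow from $G$ and $R$ in first-order logic.

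**Proposition 3.3.** For every such $R$ there is a simple program $P_R$ such that, for all plain graphs $G$ and data triples $t$, we have $\langle G,P_R\rangle\models^{st}t$ iff $t\in R(G)$.

## 4. ERDF without Strong Negation or Totality

In this section, we show that the first device cannot be replaced by a weaker one.

A program can bind a variable to the term *Total* without mentioning it. We therefore state the restriction on totality in terms of models.

**Definition 4.1 (Restricted program).** A program $P$ is *restricted* if at least one of the following holds:

- (a) for every plain graph $G$, all total properties of all stable models of $\langle G,P\rangle$ are visible;
- (b) $\neg$ does not occur in $P$;
- (c) $P$ is objective. □

Programs of kinds (a) and (b) may have arbitrary quantifiers and weak negation in their bodies. They may also derive triples about the reserved vocabulary.

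**Definition 4.2 (Pools).** Let $G$ be a plain graph and let $\mathcal Q$ be a finite family of subsets of $\mathbf D$, called *pools*. The set $Mask_{\mathcal Q}(G)$ consists of the triples $p(x,y)$ such that:

1. $G$ contains triples $p(x,y')$ and $p(x',y)$, for some $x',y'$, and
2. every pool that contains $p$ also contains some $p'$ with $p'(x,y)\in G$.

A class $\mathcal C$ is *pooled* if there is a number $k$ with the following property. For each $G\in\mathcal C$ there is a family $\mathcal Q$ of at most $k$ pools such that every $G'$ with $G\subseteq G'\subseteq Mask_{\mathcal Q}(G)$ belongs to $\mathcal C$. □

Intuitively, adding a masked triple changes neither the subjects of a property, nor its objects, nor the union of the properties in a pool. Note that the pools may depend on $G$ in an arbitrary way.

**Proposition 4.1.** Let $P$ be restricted, let $G$ be plain, and let $M$ be a stable model of $\langle G,P\rangle$. There is a family $\mathcal Q$ of at most $|Pred(P)|$ pools such that, whenever $G\subseteq G'\subseteq Mask_{\mathcal Q}(G)$, the ontology $\langle G',P\rangle$ has a stable model $L$. Moreover, each triple of $data(L)\setminus M$ has the same subject and object as some triple of $G'\setminus G$.

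**Asymmetry Example.** Let $Asym$ be the class of plain graphs that never contain both $p(x,y)$ and $p(y,x)$. Take distinct terms $p_i,x_i,y_i$ ($1\le i\le m$) and $z$, all different from $c$, and let

$$G_m=\{p_j(x_i,y_i)\mid i\ne j\}\ \cup\ \{p_i(y_i,x_i),\ p_i(x_i,z),\ p_i(z,y_i)\mid 1\le i\le m\}.$$

Then $G_m\in Asym$. Given fewer than $m$ pools, there is an $i$ such that no pool meets $\{p_1,\dots,p_m\}$ exactly in $p_i$. The triple $p_i(x_i,y_i)$ is then masked, and adding it violates asymmetry. So $Asym$ is not pooled, and no restricted program defines it. On the other hand, a simple program defines it, by Proposition 3.2.

The example also gives a quantitative bound, which holds even if the properties are known in advance.

**Proposition 4.2.** Let $P$ be restricted. Suppose that, for all plain graphs $G$ with predicates among $p_1,\dots,p_m$, we have $\langle G,P\rangle\models^{st}c(c,c)$ iff $c(c,c)\in R_0(G)$. Then at least $m-5$ distinct URIs occur in predicate position in $P$.

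Writing one copy of $R_0$ per property gives an objective program with $m+1$ predicates. So the bound is tight up to an additive constant. In contrast, the program $P_{R_0}$ of Proposition 3.3 works for all $m$.

For programs of kinds (a) and (b), pooling is the only obstacle.

**Proposition 4.3.** For a co-r.e. generic class $\mathcal C$ of plain graphs, the following are equivalent:

1. $\mathcal C$ is defined by a program of kind (a).
2. $\mathcal C$ is defined by a program without $\neg$.
3. $\mathcal C$ is defined by a program without $\neg$ whose stable models, on plain graphs, have no total property.
4. $\mathcal C$ is pooled.

Thus, on these classes, neither strong negation nor totality adds anything on its own. Together, they yield completeness.

## 5. ERDF with Simple Rules

In this section, we show that the second device cannot be imitated by simple rules. A graph on $n$ terms may have $n^3$ triples, but a simple program relies on only $O(n^2)$ of them.

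**Proposition 5.1.** Let $P$ be simple, let $k=|Pred(P)|$, and let $G\in Sat(P)$ have $n$ terms. There is $G_0\subseteq G$ with $|G_0|\le (k+2)n^2$ such that every $G'$ with $G_0\subseteq G'\subseteq G$ belongs to $Sat(P)$.

**Equal Extensions Example.** Let $Eq$ be the class of plain graphs in which all predicates have the same extension. It contains the graph of all $n^3$ triples on $n$ terms. For $n\ge k+3$, Proposition 5.1 allows us to delete one triple of this graph, and the result is not in $Eq$. So no simple program defines $Eq$.

However, $Eq$ is pooled, as the single pool $\mathbf D$ shows. By Proposition 4.3, it is definable without strong negation and totality. Together with $Asym$, this shows that simple programs and programs without $\neg$ have incomparable expressive power.

## 6. Related Work

Analyti et al. (2008a) defined ERDF and stated the restricted embedding of ter Horst's (2005) rules. Their subsequent papers (2008b; Analyti, Damásio & Antoniou, 2015) study decidable variants of the semantics and their complexity. We take the terms *simple* and *objective* from that work. Complexity bounds do not settle our questions, since $Asym$ and $Eq$ are computationally trivial. We are not aware of earlier results on the classes of graphs that a fixed ERDF program defines.

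Wagner (2003) argued on modelling grounds that Web rules need two negations. In logic programs, strong negation can nevertheless be removed by introducing new predicates (Gelfond & Lifschitz, 1991). Section 4 shows that no such translation exists for ERDF, where falsity can pass through properties that the program does not name. Likewise, Section 5 excludes a graph-independent analogue of the transformation of Lloyd and Topor (1984).

Libkin, Reutter and Vrgoč (2013) showed that query languages which access RDF through a fixed encoding into binary relations miss natural queries on triples. This is the closest precedent of our lower bounds. In our setting, the program chooses its binary views nondeterministically, after seeing the input, and changes them during the derivation. Küchenmeister, Ivliev, Arndt and Krötzsch (2026) note that treating properties as binary Datalog predicates prevents variables in property position. Arenas, Gottlob and Pieris (2014) also measure rule languages for RDF by what one fixed program can express.

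Rule (1) reads an implication hypothetically, in the spirit of hypothetical Datalog (Bonner, 1990). Deriving all hypotheses after the test has succeeded adapts the saturation technique of Eiter and Gottlob (1995). Denecker, Marek and Truszczyński (2004) use a similar technique for a semantics that also quantifies over intervals of interpretations. The word *pool* is borrowed from group testing. For the computational part of our constructions, we rely on a theorem of Craig and Vaught (1958).

## 7. Conclusions

We have shown that a fixed ERDF program can define every co-r.e. generic class of plain graphs, although it cannot quantify over predicates. Without strong negation, or without totality for hidden properties, exactly the pooled ones among these classes remain. With simple rules, even equality of extensions is lost. So the features that ERDF takes from Partial Logic have an expressive role, in addition to their role in modelling.

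Our constructions use the infinite supply of container membership properties, and they are not meant as an implementation method. We leave open an exact description of the classes defined by simple programs, and the extension of Section 3 to inputs that use the reserved vocabulary.

## Appendix A: ERDF Herbrand Interpretations

We restate Definition 3.7 of Analyti et al. (2008a) for coherent Herbrand interpretations. Well-typed XML literals are identified with their values. An interpretation is a set $I$ of triples $p(x,y)$ and $\neg p(x,y)$, with $p,x,y\in U$, that satisfies the following conditions.

**(C1)** $I$ contains the axioms. These are the RDF, RDFS and ERDF axiomatic triples, the triples $type(x,Resource)$, and the positive and negative *type* triples prescribed for literals. All axioms are visible.

**(C2)** Each of $p(x,y)$ and $\neg p(x,y)$ implies $type(p,Property)$.

**(C3)** $dom(p,c)$ and $p(x,y)$ imply $type(x,c)$. Also, $range(p,c)$ and $p(x,y)$ imply $type(y,c)$.

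**(C4)** $sp(p,q)$ and $p(x,y)$ imply $q(x,y)$. Also, $sp(p,q)$ and $\neg q(x,y)$ imply $\neg p(x,y)$.

**(C5)** The following implications between visible triples hold:

- $sp$ is a reflexive and transitive relation on the instances of *Property*, and so is $sc$ on the instances of *Class*.
- $sc(c,d)$ and $type(x,c)$ imply $type(x,d)$. Also, $sc(c,d)$ and $\neg type(x,d)$ imply $\neg type(x,c)$.
- $type(c,Class)$ implies $sc(c,Resource)$, and $type(c,Datatype)$ implies $sc(c,Literal)$.
- $type(p,CMP)$ implies $sp(p,member)$, and $type(p,Total)$ implies $type(p,Property)$.

**(C6)** $type(p,Total)$ implies $p(x,y)$ or $\neg p(x,y)$, for all $x,y$. Also, $type(c,TotalClass)$ implies $type(x,c)$ or $\neg type(x,c)$, for all $x$.

**(C7)** $I$ contains no triple together with its strong negation.

We read condition 1 of the original definition as defining the truth and falsity extensions of those resources that are classes, which is how the original proofs use it. So $\neg type(x,c)$ does not by itself make $c$ a class. This reading matters only for the lower bounds on programs without $\neg$.

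Conditions (C1)–(C5) are Horn conditions. Within a fixed interpretation $M$, so is (C6), because $M$ determines which alternative must be taken. Hence the interpretations contained in $M$ are closed under intersection, and $cl_M(X)$ is generated from $X$ by (C1)–(C6).

## Appendix B: Proofs

Besides the proofs of the statements above, this appendix contains two auxiliary lemmas, B.1 and B.2.

**Proof of Lemma 2.1.** Stable models are Herbrand models (Analyti et al., 2008a, Proposition 5.1). The original definition asks for a finite increasing sequence ending in $M,M$. Its first member must be minimal among the interpretations containing $G$. Each later member must be minimal among those containing its predecessor and the heads of the rules that fire. For $X\subseteq M$, the only minimal interpretation containing $X$ that lies within $M$ is $cl_M(X)$. So the sequence, if it exists, is the chain of $M$. Conversely, a chain that reaches the model $M$ stays there, and gives such a sequence. □

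### Tame sets

Call a term *ordinary* if it is non-reserved or belongs to $N$. A *schema triple* has one of the forms $sp(a,b)$, $dom(a,b)$, $range(a,b)$ and $type(a,Total)$, with $a,b$ ordinary. A set $X$ of positive triples is *tame* if each of its members is a schema triple or has an ordinary predicate.

For tame $X$, let $\le$ be the reflexive and transitive closure of its $sp$ triples. A *choice* for $X$ is a set $Y$ that consists of exactly one of $a(x,y)$ and $\neg a(x,y)$, for each $type(a,Total)\in X$ and all $x,y\in U$. We write $X*Y$ for the closure of $X\cup Y$ under (C1)–(C5).

**Lemma B.1.** Suppose that $U$ contains no literals, $X$ is tame, and $Y$ is a choice for $X$. For ordinary $a,b$:

1. $b(x,y)\in X*Y$ iff $a'(x,y)\in X\cup Y$ for some $a'\le b$.
2. $\neg a(x,y)\in X*Y$ iff $\neg b'(x,y)\in Y$ for some $b'\ge a$. No negative triple of $X*Y$ has a non-ordinary predicate.
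3. $type(x,b)\in X*Y$ iff it follows by (C3) from a *dom* or *range* triple of $X$ and a triple of $X*Y$.
4. The instances of *CMP* are the members of $N$, those of *Total* are the terms declared in $X$, and *TotalClass* has none.

Consequently, $X*Y$ is an interpretation unless there are $a\le b$ with $a(x,y)\in X\cup Y$ and $\neg b(x,y)\in Y$. If $X$ is contained in an interpretation $M$, then $cl_M(X)=X*Y$ for the choice $Y\subseteq M$.

**Proof.** Inspection of the axiomatic triples and induction on derivations give the following invariants.

- None of *type*, *sp*, *sc*, *dom* and *range* has a subproperty other than itself.
- The subproperties of an ordinary $b$ are among the terms $a\le b$.
- The only possible non-ordinary superproperty of an ordinary term is *member*. It has no other superproperty, and its only domain and range is *Resource*.
- An ordinary class has no subclass except itself, and no superclass except itself and *Resource*.
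- None of *CMP*, *Total*, *TotalClass* and *Datatype* is a domain, a range, or a superclass of another class.

So triples with ordinary predicates are derived only by (C4) along $\le$, and all negative triples stem from $Y$. This gives items 1 and 2. Items 3 and 4 follow from the first invariant and the last two. By item 4, condition (C6) holds. By items 1 and 2, condition (C7) fails exactly in the stated case. Finally, every interpretation between $X$ and $M$ contains the choice $Y\subseteq M$, and hence contains $X*Y$. □

### Programs that guess a schema

We use the following theorem of Craig and Vaught (1958). *Let $T$ be a recursively axiomatizable first-order theory with equality, in a finite signature, that has only infinite models. Then there is a sentence in a larger finite signature such that the reducts of its models are exactly the models of $T$.* A recursively enumerable (r.e.) set of axioms suffices (Craig, 1953).

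A *layout* is an r.e. theory $T$ whose finite signature consists of:

- constants for a finite set $K\subseteq\mathbf D$ and for some auxiliary URIs, called *ports*;
- unary symbols $D,N$, a ternary symbol $S$, and binary symbols $gSp$, $gDom$, $gRange$, $gTot$;
- possibly further relation symbols.

We always include axioms saying that the domain is infinite, that $S\subseteq D^3$, and that the four binary relations involve only ports and elements of $D\cup N$.

A *solution* for $G$ is a model $A$ of $T$ with domain $U$ in which constants denote themselves, $D=V_G\cup K$, and $N$ has its fixed meaning. We regard ternary relations on $D$ as plain graphs. We denote by $\Sigma(A)$ the set of schema triples that rules (2) below produce from the four binary relations of $A$.

We now construct a simple program $Frame(T)$ without $\neg$.

*Step 1: Fixed predicates.* Include $id(?x,?x)\leftarrow true$ and the facts $id(a,a)$ for $a\in K$. Include $other(a,a)$ for each of the finitely many terms $a$ that are auxiliary URIs of the final program or reserved terms outside $N$. Add

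$$dat(?x,?x)\leftarrow{\sim}other(?x,?x),\ {\sim}type(?x,CMP).$$

Equality, $D$ and $N$ are represented by $id$, $dat$ and $type(\cdot,CMP)$.

*Step 2: Guessing.* A property $r$ is *guessed* by including, for a fresh $r'$, the rules

$$r(?x,?y)\leftarrow{\sim}r'(?x,?y),\qquad r'(?x,?y)\leftarrow{\sim}r(?x,?y).$$

Apply the Craig–Vaught theorem to $T$ and skolemize, obtaining a universal sentence $\psi$ in clausal form. Guess a property for each binary relation symbol, and two properties $fst$ and $snd$. Constraints state that $fst$ and $snd$ are partial functions, and that no two elements have the same pair of values. The rules

$$pair(?x,?y)\leftarrow fst(?z,?x),\ snd(?z,?y),\qquad false\leftarrow{\sim}pair(?x,?y)$$

ensure that every pair has a code. By iteration, every non-empty tuple has a unique code. The relation between a tuple and its code is an existentially quantified conjunction of triples.

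For each remaining relation symbol $Q$, guess a property, and read $Q(z,z)$ as saying that the tuple with code $z$ is in $Q$. For each function symbol $f$, guess a property from codes to values. Make it functional by a constraint, and everywhere defined by

$$has_f(?z,?z)\leftarrow f(?z,?v),\qquad false\leftarrow{\sim}has_f(?z,?z).$$

New nullary symbols receive a dummy argument. After terms are unnested, the negation of a clause of $\psi$ is an existentially quantified conjunction of triples and weakly negated triples. Make this conjunction the body of a constraint.

*Step 3: Producing the schema.* Add the rules

$$\begin{array}{ll}sp(?a,?b)\leftarrow gSp(?a,?b),& dom(?a,?b)\leftarrow gDom(?a,?b),\\ range(?a,?b)\leftarrow gRange(?a,?b),\quad& type(?a,Total)\leftarrow gTot(?a,?a).\end{array}\tag{2}$$

For each of these four guessed properties $g$, and each term $a$ listed in $other$ that is not a port, add the *guards* $false\leftarrow g(a,?x)$ and $false\leftarrow g(?x,a)$.

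The predicates in the heads of Steps 1 and 2 are called *internal*. An *encoding* is the set $Z$ of internal triples that these rules generate from a guess which passes their constraints, when $type(\cdot,CMP)$ denotes $N$. Every encoding describes a solution. Conversely, every solution has an encoding: expand it to a model of $\psi$, and choose a bijection $U\times U\to U$.

The program $Frame^+(T)$ is obtained by adding $ok$ to the bodies in (2), and adding rule (1) together with

$$sp(?p,probe)\leftarrow ok,\ {\sim}other(?p,?p),\ {\sim}type(?p,CMP),\qquad false\leftarrow{\sim}ok.$$

Here $ok$ and $probe$ use fresh auxiliary URIs that are not ports. In (1), membership in $S$ is expressed through codes.

**Lemma B.2.** Let $P$ consist of $Frame(T)$ and further constraints over its vocabulary, and let $G$ be plain. The stable models of $\langle G,P\rangle$ are exactly the interpretations $X*Y$ that satisfy the further constraints, where

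$$X=G\cup Z\cup\Sigma(A),$$

$Z$ encodes a solution $A$, and $Y$ is a choice for $X$.

The same holds for $Frame^+(T)$ with two changes. The set $X$ also contains $ok$ and $sp(p,probe)$ for all $p\in D$, and the solution must satisfy $S\subseteq G$.

**Proof.** Let $M$ be stable. Let $X$ consist of $G$ and the heads of the ground rules whose bodies hold in $M$. By Lemma 2.1, $M=cl_M(X)$. The guards and the facts for $other$ ensure that $X$ is tame, and that no internal predicate occurs in its schema triples. By Lemma B.1, $M=X*Y$, the instances of *CMP* form $N$, and the internal triples of $M$ are those of $X$. So these triples form an encoding $Z$, and $X$ has the stated form.

For $Frame^+(T)$, we must also show that $S\subseteq G$. Let $J_0=cl_M(G\cup Z)$. Then $I_0\subseteq J_0$ and $ok\in M\setminus J_0$. Take the least $\alpha$ with $I_\alpha\not\subseteq J_0$. Some rule with head outside $J_0$ fires at stage $\alpha$. Since $ok\notin I_{\alpha-1}$, this must be rule (1). For each $p\in D$, the interpretation

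$$J=cl_M(G\cup Z\cup\{sp(p,probe)\})$$

lies between $I_{\alpha-1}$ and $M$, and so satisfies the body of (1). By Lemma B.1, $probe(x,y)\in J$ iff $p(x,y)\in G$. Hence $S\subseteq G$.

Conversely, let $M=X*Y$ be as stated. In the case of $Frame^+(T)$, the body of (1) holds in every interpretation between $G\cup Z$ and $M$, by $S\subseteq G$ and (C4). By Lemma B.1, $M$ is a model of $\langle G,P\rangle$. In its chain, $Z\subseteq I_2$. Rule (1), if present, fires by stage 3. Thus $X\subseteq I_4$, and $I_4=M$. □

### Proofs for Section 3

**Proof of Proposition 3.2.** We define a layout $T$ with ports $pos$ and $neg$. Its further symbols describe a graph $H$ on $D$, a binary relation $ban$, and pairwise distinct elements $w_e,n_e,c_x$ of $N$, for $e\in D^2$ and $x\in D$. First-order axioms state that $ban(z,v)$ holds iff $v=c_x$ for some $x\ne z$. They also state that $\Sigma(A)$ consists exactly of the following triples, for all $e=(x,y)\in D^2$:

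- $type(w_e,Total)$ and $type(n_e,Total)$;
- $dom(w_e,c_x)$ and $range(w_e,c_y)$;
- $sp(w_e,pos)$ and $sp(neg,n_e)$;
- $sp(w_e,n_{e'})$, for $e'\in D^2\setminus\{e\}$;
- for each $p\in D$, $sp(w_e,p)$ if $p(x,y)\in H$, and $sp(p,n_e)$ otherwise.

For every finite $D'$ with $K\subseteq D'\subseteq\mathbf D$ and every graph $H'\notin\mathcal C$ on $D'$, one more axiom says that $(D,H)$ is not isomorphic to $(D',H')$ over $K$. These axioms are r.e. By genericity, on a finite $D$ they say exactly that $H\in\mathcal C$.

Let $P$ consist of $Frame(T)$ and the constraints

$$false\leftarrow type(?z,?v),\ ban(?z,?v),\tag{3}$$

$$false\leftarrow dat(?x,?x),\ dat(?y,?y),\ {\sim}pos(?x,?y),\tag{4}$$

$$false\leftarrow dat(?x,?x),\ dat(?y,?y),\ {\sim}\neg neg(?x,?y).\tag{5}$$

Let $M=X*Y$ be a stable model, and let $H\in\mathcal C$ be the graph of its solution. Fix $e=(x,y)\in D^2$. By (4) and Lemma B.1, $w_{e'}(x,y)\in M$ for some $e'$. By (C3) and (3), $e'=e$. Hence $n_{e'}(x,y)\in M$ for all $e'\ne e$. By (5) and Lemma B.1, $\neg n_{e'}(x,y)\in M$ for some $e'$, and coherence gives $e'=e$.

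Now let $p\in D$. If $p(x,y)\in H$, then $w_e\le p$, so $p(x,y)\in M$. Otherwise $p\le n_e$, so $\neg p(x,y)\in M$. Thus $data(M)=H$. In particular, $G\subseteq H$.

Conversely, let $H\in\mathcal C$ be a graph on $D$ that contains $G$. Since $N$ is infinite, $H$ occurs in a solution. Choose $Y$ so that $w_e$ is true exactly at $e$, and $n_e$ is true exactly on $D^2\setminus\{e\}$.

We check the condition of Lemma B.1. No triple of $X$ has a total predicate, and the only total properties with other terms below them are the $n_e$. Below $n_e$, for $e=(x,y)$, lie:

- $neg$, which has no positive triples;
- the $w_{e'}$ with $e'\ne e$, each true only at $e'$;
- the $p\in D$ with $p(x,y)\notin H$, whose triples in $G$ lie on $D^2\setminus\{e\}$, because $G\subseteq H$.

So $X*Y$ is an interpretation. By Lemma B.1 it satisfies (3)–(5), and by Lemma B.2 it is stable. As shown above, its data triples form $H$. □

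**Proof of Proposition 3.1.**

$\Rightarrow$) Let $M$ be a stable model of $\langle G,P\rangle$, and let $G\subseteq G'\subseteq data(M)$. Then $\langle G',P\rangle$ has the same universe and has $M$ as a model. A smaller interval of interpretations can only make more rules fire. So, by induction, each member of the chain for $G'$ contains the corresponding member of the chain for $G$. Hence $M$ is stable for $G'$.

$\Leftarrow$) Use the layout of the preceding proof, but let its r.e. axioms exclude the structures $(D,S,H)$ with $(S,H)\notin\Phi$. Let $P$ consist of $Frame^+(T)$ and (3)–(5). The new triples $sp(p,probe)$ do not affect that proof, since $probe$ is not total and has no term above it. By Lemma B.2, $H\in Out_P(G)$ iff there is $S$ with $S\subseteq G\subseteq H$ and $(S,H)\in\Phi$. As $\Phi$ is cumulative, this holds iff $(G,H)\in\Phi$.

For the last claim, take $\Phi=\{(G,G)\mid G\in\mathcal C\}$, which is cumulative. □

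**Proof of Proposition 3.3.** Let $K$ be the set of URIs in $R$. The class $\mathcal C=\{H\mid R(H)=H\}$ is $K$-generic. It is co-r.e. because first-order consequence is r.e. The graph $R(G)$ has its terms in $V_G\cup K$, and it is the least member of $\mathcal C$ that contains $G$. So, for the program of Proposition 3.2, the intersection of all outputs on $G$ is $R(G)$. □

### Proofs for Section 4

**Proof of Proposition 4.1.** For each $q\in Pred(P)$, take the pool $\{p\in\mathbf D\mid sp(p,q)\in M\}$. Let $G\subseteq G'\subseteq Mask_{\mathcal Q}(G)$. Then $V_{G'}=V_G$, so the universe does not change. Condition 2 of Definition 4.2 and (C4) give:

$$\text{if } p(x,y)\in G',\ sp(p,q)\in M \text{ and } q \text{ is visible, then } q(x,y)\in M.\tag{6}$$

Define

$$\Delta=\{r(x,y)\mid p(x,y)\in G'\setminus G,\ sp(p,r)\in M\}\setminus M,\qquad M'=(M\setminus\{\neg t\mid t\in\Delta\})\cup\Delta .$$

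By (6), all triples of $\Delta$ are hidden. So $M'$ and $M$ have the same visible triples. By reflexivity of $sp$, we have $G'\subseteq M'$.

We claim that $M'$ is an interpretation. Conditions (C1), (C5), (C6) and (C7) are immediate. For $r(x,y)\in\Delta$, condition 1 of Definition 4.2 and (C4) give triples $r(x,y')$ and $r(x',y)$ in $M$. This yields (C2) and (C3). The positive half of (C4) follows from transitivity of $sp$. For the negative half, let $sp(r,s)$ and $\neg s(x,y)$ be in $M'$. Then $\neg r(x,y)\in M$. If this triple had been removed, then $r(x,y)$, and hence $s(x,y)$, would be in $M'$, contradicting (C7).

Thus $M'$ is a Herbrand model of $\langle G',P\rangle$. It remains to find a stable model $L$ with $data(L)\subseteq M'$. We write $J^+$ for the set of positive triples of $J$.

In cases (a) and (b), we define an interpretation $L\subseteq M'$ with $L^+=M'^+$. We also define a monotone map $\pi$ from the interpretations within $L$ to those within $M$, such that $\pi(L)=M$ and:

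$$\pi(J)^+=J^+\cap M,\text{ and } J \text{ and } \pi(J) \text{ satisfy the same ground bodies and heads of } P.\tag{7}$$

*Case (a).* Delete from $M$ every hidden triple $\neg r(x,y)$ for which there is no visible $q$ with $sp(r,q)\in M$ and $\neg q(x,y)\in M$. The result satisfies (C4) by transitivity of $sp$, and it satisfies (C6) because no hidden property is total. So it is an interpretation. It contains $G$ and all visible triples of $M$, and hence the whole chain of $M$. Therefore nothing was deleted.

Together with (6), this shows that $M$ contains no negation of a triple of $\Delta$. So $M\subseteq M'$. Put $L=M'$ and $\pi(J)=J\cap M$. The latter is an intersection of interpretations within $M'$, and it has the same visible triples as $J$. This gives (7).

*Case (b).* Put $L=cl_{M'}(M'^+)$. For an interpretation $J\subseteq L$, let $W=J^+\cap M$ and

$$\pi(J)=W\cup\{\neg p(x,y)\in M\mid type(p,Property)\in W\}.$$

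We check that $\pi(J)$ is an interpretation. The set $W$ contains the positive axioms and is closed under all implications between positive triples, since $J$ and $M$ are. The only implication from a negative to a positive triple is (C2), which holds by definition. A negative axiom, or a negative conclusion of (C4) or (C5), belongs to $M$, and its predicate is a property according to $W$. So it belongs to $\pi(J)$.

For (C6), let $p$ be total according to $W$. If $\neg p(x,y)\in M$, then this triple is in $\pi(J)$. Otherwise $p(x,y)\in M^+\subseteq L$. Since $p$ is total in $J\subseteq L$, we get $p(x,y)\in J$, and so $p(x,y)\in W$. Total classes are treated in the same way.

The interpretations $J$ and $\pi(J)$ have the same positive visible triples. As $\neg$ does not occur in $P$, this gives (7).

*Stability in cases (a) and (b).* By (7) and $\pi(L)=M$, the interpretation $L$ is a model of $\langle G',P\rangle$. Let $(I_\alpha)$ be the chain of $M$ for $G$, and let $(I'_\alpha)$ be the chain of $L$ for $G'$. We show by induction that $I_\alpha\subseteq\pi(I'_\alpha)$. For $\alpha=0$, this holds because $G\subseteq\pi(I'_0)$.

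Suppose that a rule fires at stage $\alpha$ for $M$, and let $I'_{\alpha-1}\subseteq J\subseteq L$. Then $I_{\alpha-1}\subseteq\pi(J)\subseteq M$, so the body holds in $\pi(J)$, and thus in $J$. Hence the rule fires at stage $\alpha$ for $L$, and its head lies in $\pi(I'_\alpha)$. This completes the induction.

If $I_\ell=M$, it follows that $I'_\ell$ contains $M$ in case (a), and $M^+$ in case (b). It also contains $G'$, and hence $\Delta$. So $I'_\ell=L$.

*Case (c).* Let $N_0=N\setminus V_P$. Let $h:U\to U$ send all of $N_0$ to one of its members and fix all other terms. Put $M''=\{t\mid h(t)\in M'\}$. The map $h$ sends axioms to axioms, and it sends instances of (C2)–(C7) and of the rules to instances of the same conditions and rules. As all bodies are conjunctions of triples, $M''$ is a Herbrand model of $\langle G',P\rangle$. It has the same data triples as $M'$.

The model $M''$, and hence each member of its chain, is invariant under the permutations of $N_0$. Since $U\setminus N_0$ is finite, there are only finitely many orbits of triples. So the chain becomes constant at some $L$ after finitely many steps. An objective rule fires iff its body is contained in the preceding member of the chain. Therefore $L$ is a model whose own chain is the same sequence, and $L$ is stable. □

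**Proof of Proposition 4.2.** Assume that $|Pred(P)|<m$. Since $c(c,c)\notin R_0(G_m)$, some stable model $M$ of $\langle G_m,P\rangle$ omits $c(c,c)$. Take the pools of Proposition 4.1. By the Asymmetry Example, some triple $p_i(x_i,y_i)$ is masked. Let $G'=G_m\cup\{p_i(x_i,y_i)\}$. By Proposition 4.1, $\langle G',P\rangle$ has a stable model that omits $c(c,c)$. But $c(c,c)\in R_0(G')$, a contradiction. So $|Pred(P)|\ge m$, and at most five members of $Pred(P)$ do not occur as predicates in $P$. □

**Proof of Proposition 4.3.** Statement 3 implies statements 1 and 2, and each of these implies statement 4 by Proposition 4.1. Suppose that $\mathcal C$ is pooled, with bound $k$.

We define a layout $T$ with ports $q_1,\dots,q_k$. It describes a family $\mathcal Q$ of pools $Q_1,\dots,Q_k\subseteq D$, and pairwise distinct elements $c_p,c'_p$ of $N$, for $p\in D$. Its r.e. axioms exclude $(D,S,\mathcal Q)$ whenever some graph between $S$ and $Mask_{\mathcal Q}(S)$ is outside $\mathcal C$. Its remaining axioms state that:

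- $\Sigma(A)$ consists of $dom(p,c_p)$ and $range(p,c'_p)$ for $p\in D$, and of $sp(p,q_i)$ for $p\in Q_i$;
- $ban$ consists of the pairs $(x,c_p)$ such that $x$ is not a subject of $p$ in $S$, and the pairs $(y,c'_p)$ such that $y$ is not an object of $p$ in $S$;
- a binary relation $u_i$ holds of $(x,y)$ iff $p(x,y)\in S$ for some $p\in Q_i$.

Let $P$ consist of $Frame^+(T)$, constraint (3), and the constraints

$$false\leftarrow q_i(?x,?y),\ {\sim}u_i(?x,?y)\qquad(1\le i\le k).$$

This program does not contain $\neg$. By Lemmas B.1 and B.2, its stable models have no total property.

For each solution, the only choice is $Y=\emptyset$, and $X*\emptyset$ is an interpretation. By Lemma B.1, it satisfies the added constraints iff $G\subseteq Mask_{\mathcal Q}(S)$. So $G\in Sat(P)$ iff some solution has $S\subseteq G\subseteq Mask_{\mathcal Q}(S)$. This implies $G\in\mathcal C$. Conversely, for $G\in\mathcal C$, take $S=G$ and the pools of Definition 4.2, intersected with $D$ and padded with empty pools. □

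### Proof for Section 5

**Proof of Proposition 5.1.** Let $M$ be a stable model of $\langle G,P\rangle$, with chain $(I_\alpha)$. A simple rule fires at stage $\alpha$ iff the triples of its body that are not weakly negated lie in $I_{\alpha-1}$, and the weakly negated ones lie outside $M$.

The *stage* of $t\in M$ is the least $\alpha$ with $t\in I_\alpha$. Since each $I_\alpha$ is generated inductively, we can fix one *justification* for each $t\in M$, such that the relation "is a premise of" is well-founded and no premise has a later stage than its conclusion. A triple of $G$ is justified by its membership in $G$. Any other triple is justified by a rule that fires at its stage, or by an instance of (C1)–(C6).

If $t$ is justified by (C4), its *origin* is the origin of the premise that is passed along $sp$. Otherwise, $t$ is its own origin. A triple and its origin have the same sign, subject and object. Let $G_0$ contain:

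- each triple of $G$ that is the origin of a visible triple;
- for all $p,x$, one triple $p(x,\cdot)$ of $G$, if there is one;
- for all $p,y$, one triple $p(\cdot,y)$ of $G$, if there is one.

The first item contributes at most $kn^2$ triples, and each of the others at most $n^2$.

Let $G_0\subseteq G'\subseteq G$. Then $V_{G'}=V_G$. Let $L$ be the closure under $cl_M$ of $G'$ and the visible triples of $M$. It has the same visible triples as $M$, so it is a model of $\langle G',P\rangle$. Let $(I'_\alpha)$ be its chain. Call a triple *lost* if its origin belongs to $G\setminus G'$. Lost triples are positive and hidden.

We prove the following by induction on justifications, for each $t\in M$ of stage $\alpha$:

- (i) If $t$ is not lost, then $t\in I'_\alpha$.
- (ii) If $t=r(x,y)$ is lost, then $I'_\alpha$ contains $r(x,y')$ and $r(x',y)$, for some $x',y'$.

For $t\in G$, this follows from the choice of $G_0$. If $t$ is justified by a rule, then its premises are visible and lie in $I'_{\alpha-1}$ by (i). The weakly negated triples of the body lie outside $L\subseteq M$. So the rule fires at stage $\alpha$ for $L$.

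For (C1), (C5) and (C6), all premises are visible, so they lie in $I'_\alpha$ by (i). In the case of (C6), the sign is the same because $I'_\alpha\subseteq M$. For (C2) and (C3), the *dom* or *range* premise, if any, is visible. Either of (i) and (ii) for the other premise then gives the conclusion. For (C4), the $sp$ premise is visible. The other premise is lost iff $t$ is lost, and (C4) carries (i) or (ii) from it to $t$.

If $I_\ell=M$, then $I'_\ell$ contains $G'$ and, by (i), all visible triples of $M$. So $I'_\ell=L$, and $L$ is stable. □
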